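\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ws}{w^{\ast}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Online Inverse Optimization with a Fallible Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta et al.\ showed that a learner who watches an expert maximize an unknown linear objective on
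$\R^d$ can keep its total regret at $O(\sqrt d)$ forever, in polynomial time. We determine what
happens when the expert acts at random with probability $\eta$. Regret against the optimal actions
can still be bounded uniformly in the horizon $T$, for every $\eta<1$ and arbitrary action sets. Its
minimax value is $\Theta(\sqrt d+d/D)$, where $D=(1-\eta)\ln\frac{2-\eta}{\eta}$. For constant
$\eta$, priced actions and an arbitrary compact set of objectives, the minimax regret is
Talagrand's functional $\gamma_1$ of that set, up to constants. Efficiency does not survive the
noise. Uniform regret $\poly(d)$ requires $2^{\Omega(d)}$ bits of memory, and under the hypergraph
planted clique conjecture no polynomial-time learner has regret $\poly(d)\,T^{1/2-\eps}$, whereas
gradient descent achieves $O(\sqrt T)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An apprentice sits next to a senior dispatcher and watches her choose a route for each delivery.
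She weighs time, fuel and risk in a way she cannot put into words, and she is nearly always right.
Now and then she is distracted and picks a route at random. Her own losses therefore grow linearly
with time, and so do those of an apprentice who merely matches her. A good apprentice should
\emph{surpass} her, by extracting the criterion behind her choices and applying it without the
lapses. The difficulty is that a surprising choice can be a lapse or a lesson, nobody says which,
and the same delivery may never come up again.

Write $\Ball$ for the Euclidean unit ball of $\R^d$. We add lapses to the protocol of
\cite{Gupta26} as follows.

\smallskip\noindent\textit{Inverse optimization with a fallible expert.} An objective
$\ws\in\Ball$ is hidden, and a rate $\eta\in(0,1)$ is known. In round $t=1,2,\dots$:
\begin{enumerate}\itemsep0pt
\item an adversary who has seen the history reveals a nonempty compact \emph{menu}
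      $X_t\subseteq\Ball$ and a probability measure $\nu_t$ on it;
\item the learner recommends $\hat x_t\in X_t$;
\item the learner observes the expert's action $y_t\in X_t$.
\end{enumerate}
The \emph{gap} of an action and the regret of the learner are
\[
  g_t(x):=\max_{x'\in X_t}\ip{\ws}{x'-x},\qquad R_T:=\sum_{t\le T}g_t(\hat x_t).
\]
The expert \emph{trembles} if she draws $y_t$ from $\nu_t$ with probability $\eta$ and otherwise
takes an optimal action. More generally, she is \emph{fallible} if
\begin{equation}\label{eq:fallible}
  \Pr\nolimits_t[y_t\in E]\le\eta\,\nu_t(E)\qquad\text{for every Borel set }E\subseteq\{g_t>0\},
\end{equation}
where $\Pr_t$ and $\E_t$ condition on everything that precedes $y_t$. Our main upper bounds hold for
all fallible experts. Our lower bounds use only \emph{simple instances}: the menus have two actions
and are fixed in advance, $\nu_t$ is uniform, and the expert trembles. Some condition on where the
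mistakes fall is necessary (Remark~\ref{rem:model}). Throughout,
\[
  \kappa:=1-\eta,\qquad D:=\kappa\ln\frac{2-\eta}{\eta}.
\]
Here $D$ is the Kullback--Leibler divergence between coins of bias $1-\eta/2$ and $\eta/2$. It is
$\Theta(\ln(1/\eta))$ for $\eta\le1/2$ and $\Theta(\kappa^2)$ for $\eta\ge1/2$.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Source & Noise & Learners & Expected regret\\
\midrule
Gupta et al.\ \cite{Gupta26} & $\eta=0$ & polynomial time & $\Theta(\sqrt d)$\\
Corruption bounds \cite{Gupta26,SakaueSL} & any $\eta$ & polynomial time & $O(\sqrt d+\eta T)$\\
\midrule
Theorem~\ref{thm:ball} & any $\eta$ & all & $\Theta(\sqrt d+d/D)$\\
Theorem~\ref{thm:gamma} (domain $W$, prices) & constant & all & $\Theta(\gamma_1(W))$\\
Theorem~\ref{thm:memory} & constant & $S$ bits of memory &
  $\Omega(\sqrt{T/S})$ for $T\le e^{(d-1)/16}$\\
Theorem~\ref{thm:time} (conditional) & constant & polynomial time &
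  not $\poly(d)\,T^{1/2-\eps}$\\
\bottomrule
\end{tabular}
\caption{Regret against the optimal actions. Bounds without $T$ are uniform in the horizon.}
\label{tab:results}
\end{table}

\paragraph{History.} For an expert who never errs, B\"armann, Pokutta and Schneider
\cite{Barmann17} proved regret $O(\sqrt T)$, and Gollapudi et al.\ \cite{GGKMPS} proved
$O(d\ln T)$ and $\exp(O(d\ln d))$. Dewasurendra \cite{Dew26} obtained $O(d)$ by a multiscale vote,
and Cai et al.\ \cite{Cai26} obtained it efficiently. Sakaue \cite{SakaueMMW} reached the optimal
order $\sqrt d$. Gupta, Guruganesh, Lin, Mirrokni, Paes Leme and Woodruff \cite{Gupta26} reached it
in polynomial time, with a variable metric whose updates can be revoked, and Zhou \cite{Zhou26}
reduced the work to $O(d^2)$ per round.

In \cite{Cai26,Gupta26}, and in Sakaue's sharper small-loss bounds \cite{SakaueSL}, the expert's
mistakes are treated as corruption and their total size is added to $R_T$. For a trembling expert
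that total is of order $\eta T$. There was good reason to expect better. In contextual search, where
the learner sets a threshold and receives one comparison, Liu, Paes Leme and Schneider \cite{LPS21}
asked for efficient horizon-free learning under random flips. Sakaue \cite{SakaueSL} used
revocation to obtain the optimal $\Theta(\sqrt d/\kappa^2)$ in polynomial time. Without noise the two
problems have the same rate and are solved by the same algorithm. We show that noise separates them.

With two actions our problem is online classification under bounded label noise, with errors
weighted by the margin. For a finite class of classifiers, horizon-free bounds are due to Ben-David,
P\'al and Shalev-Shwartz \cite{BPS09}; see also \cite{WGS24}. For halfspaces, Diakonikolas et al.\
\cite{DDKWZ23} gave statistical-query and low-degree evidence that random noise makes efficient
learners need $1/\eps^2$ samples rather than $1/\eps$. Memory lower bounds for one-pass learning
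with noisy labels are studied in \cite{OnePass27}. Section~\ref{sec:further} is close in spirit to
these last two works.

\paragraph{Reduction to cleaning the demonstrations.} We use the revocable variable metric (RVM) as
a black box. Its robustness was observed in \cite[Section~4]{Gupta26}. The form below is the main
theorem of \cite[Section~3]{SakaueSL} with $\eps=1$. Write $r_\pm:=\max(\pm r,0)$.

\begin{theorem}[\cite{Gupta26,SakaueSL}]\label{thm:rvm}
There is a deterministic rule that computes a query $p_t$ from arbitrary replies
$v_1,\dots,v_{t-1}\in\Ball$ such that, for all $T$ and $w\in\Ball$, the numbers
$r_t=\ip{w-p_t}{v_t}$ satisfy
\[
  \sum_{t\le T}(r_t)_+\le20\lceil\sqrt d\rceil+3\sum_{t\le T}(r_t)_- .
\]
\end{theorem}

Suppose that in each round we choose a compact \emph{shortlist} $S_t\subseteq X_t$ before seeing
$y_t$, and a \emph{cleaned action} $\tilde y_t\in S_t$ afterwards. Recommend a maximizer $\hat x_t$
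of $\ip{p_t}{\cdot}$ over $S_t$, and reply $v_t=(\tilde y_t-\hat x_t)/2$. Then
$\ip{p_t}{v_t}\le0$, so for $w=\ws$ we have
$2r_t\ge g_t(\hat x_t)-g_t(\tilde y_t)\ge-g_t(\tilde y_t)$. Theorem~\ref{thm:rvm} gives
$\sum r_t\le20\lceil\sqrt d\rceil+2\sum(r_t)_-$, and therefore
\begin{equation}\label{eq:reduction}
  R_T\le40\lceil\sqrt d\rceil+3C_T,\qquad C_T:=\sum_{t\le T}g_t(\tilde y_t).
\end{equation}
The task is thus to turn a stream with infinitely many mistakes into one of finite total gap.

\subsection{Our Results}

Our main result is that the minimax regret, uniformly in $T$, is $\Theta(\sqrt d+d/D)$ for every
$\eta$ (Theorem~\ref{thm:ball}). So the learner can surpass even an expert who acts at random
$99\%$ of the time, at a total cost of $O(d)$. On the other hand, the rate $\sqrt d$ survives only
if $\eta\le\exp(-\Omega(\sqrt d))$. The extra cost builds up slowly: on small menus it is
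$\Theta(\sqrt{d\ln T}/D)$ from polynomial up to exponential horizons.

For constant $\eta$ we then find the minimax regret for every compact set $W$ of objectives, convex
or not, when actions may carry prices. It is $\Theta(\gamma_1(W))$, with no loss of logarithmic
factors (Theorem~\ref{thm:gamma}). On the probability simplex, for instance, noise raises the regret
from $O(\ln d)$ \cite{SakaueSL} to $\Omega(\sqrt d)$.

Our learner is deterministic, but it looks at the menu before choosing and it is not efficient. The
inefficiency is forced. Unconditionally, a learner with $S$ bits of memory has regret
$\Omega(\sqrt{T/S})$ up to exponential horizons (Theorem~\ref{thm:memory}). This covers every
variable-metric method that stores $\poly(d,\log T)$ bits. Under the hypergraph planted clique
conjecture, no polynomial-time learner improves on the exponent $1/2$ of gradient descent
(Theorem~\ref{thm:time}). Table~\ref{tab:results} summarizes the results.

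\paragraph{The algorithm.} A \emph{hypothesis} is a pair $h=(z,\eps)$ of an objective and a
tolerance. It \emph{condemns} $x\in X_t$ if the gap of $x$, computed with $z$ in place of $\ws$,
exceeds $2\eps$. As in the noiseless votes of Joshi et al.\ \cite{Joshi25} and Dewasurendra
\cite{Dew26}, hypotheses carry weights, and those that rightly oppose the vote gain weight.

The usual update would fine every hypothesis that condemns $y_t$. That drains the true hypothesis in
a constant fraction of the rounds. We instead scale the fine for condemning $x$ inversely with the
total weight that condemns $x$. Every action then collects the same total fine. Hence we may refund
the fines of any imagined action, in particular of an imagined lapse, without changing the total
weight. Write $q(f)$ for $\int f\,dq$.

\begin{definition}[The filter]\label{def:alg}
The filter has a prior $\Pi$ on hypotheses and one of two modes, \emph{plain} or \emph{boosted}. It
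starts from weights $u_1\equiv1$. In round $t$, let
\[
  b_t(x):=\int u_t(h)\,\one\{h\text{ condemns }x\}\,\Pi(dh),
\]
let $\xo_t$ minimize $b_t$ over $X_t$, and put, with $0/0:=1$,
\[
  \phi_t(x):=\frac{b_t(\xo_t)}{b_t(x)},\qquad
  f_{t,h}(x):=\phi_t(x)\,\one\{h\text{ condemns }x\},\qquad
  q_t:=\eta\nu_t+\frac\kappa2\bigl(\nu_t+\delta_{\xo_t}\bigr).
\]
The shortlist is $S_t:=\{\xo_t\}$ in plain mode and $S_t:=\{x:\phi_t(x)\ge\sqrt\eta\}$ in boosted
mode. On seeing $y_t$, set $\tilde y_t:=y_t$ if $y_t\in S_t$, and $\tilde y_t:=\xo_t$ otherwise. Let
\[
  e'_{t,h}:=1+\frac\kappa8\bigl(q_t(f_{t,h})-f_{t,h}(y_t)\bigr),\qquad
  e''_{t,h}:=1+\one\{y_t\notin S_t\}\,\frac{f_{t,h}(\xo_t)-f_{t,h}(y_t)}{2\sqrt\eta}.
\]
Update $u_{t+1}(h):=u_t(h)e_{t,h}$, where $e:=e'$ in plain mode and $e:=(e'+e'')/2$ in boosted
mode. Ties are broken lexicographically.
\end{definition}

In plain mode $\hat x_t=\tilde y_t=\xo_t$, so $R_T=C_T$ and RVM plays no role. Boosted mode is for
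small $\eta$. There an action outside the shortlist is strong evidence against the vote, and $e''$
rewards the dissenters accordingly. Close calls within the shortlist are left to RVM.

\paragraph{Organization.} Section~\ref{sec:analysis} states and proves the minimax theorems. The
upper bounds rest on a conservation law (Lemma~\ref{lem:conserve}) and a drift estimate
(Lemma~\ref{lem:drift}), and the lower bounds on a detection delay (Lemma~\ref{lem:stage}).
Section~\ref{sec:further} treats memory and time. Section~\ref{sec:end} concludes.

\section{Analysis}\label{sec:analysis}

All implied constants in this section are universal, and lower bounds hold for randomized learners.

\begin{theorem}[The ball]\label{thm:ball}
Let $d\ge1$ and $\eta\in(0,1)$.
\begin{enumerate}\itemsep0pt
\item[(a)] One deterministic learner has $\E R_T=O(\sqrt d+d/D)$ for every $T$ and every fallible
expert.
\item[(b)] Given $T$ and a bound $K$ on the number of actions in a menu, a deterministic learner
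has $\E R_T=O\bigl(\sqrt d+\sqrt{d\ln(4KT)}/D\bigr)$ for every fallible expert.
\item[(c)] If $T\ge16d^2(1+1/D)^2$, every learner has
$\E R_T=\Omega\bigl(\sqrt d+\min\{d,\sqrt{d\ln T}\}/D\bigr)$ on some simple instance.
\end{enumerate}
\end{theorem}

For the second theorem, $\ws$ lies in a known compact set $W\subset\R^d$. A \emph{priced} menu
comes with a known continuous function $c_t:X_t\to\R$, and gaps are computed from the utility
$\ip{\ws}{x}-c_t(x)$. A price is just one more attribute, whose weight is known. With $B(w,\eps)$
the closed Euclidean ball, let
\[
  \gamma_1(W):=\inf_\mu\ \sup_{w\in W}\ \int_0^\infty\ln\frac1{\mu(B(w,\eps))}\,d\eps ,
\]
where $\mu$ ranges over probability measures on $W$. This is the majorizing-measure form of
Talagrand's functional \cite{TalagrandBook}.

\begin{theorem}[Every domain]\label{thm:gamma}
Let $W\subset\R^d$ be compact and let menus be priced. One deterministic learner has
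$\E R_T=O(\gamma_1(W)/\kappa^2)$ for every $T$ and every fallible expert. For all sufficiently large
$T$, every learner has $\E R_T=\Omega(\gamma_1(W)/D)$ on some simple instance.
\end{theorem}

The two bounds match whenever $\eta$ is bounded away from $0$. If $W$ has $N$ points at mutual
distance more than $2\eps$, then $\gamma_1(W)\ge\eps\ln N$, because one of $N$ disjoint balls has
mass at most $1/N$. In particular, the diameter $\Delta$ of $W$ is $O(\gamma_1(W))$. The simplex has
$2^{\Omega(d)}$ points at mutual distance $\Omega(1/\sqrt d)$, which gives the bound
$\Omega(\sqrt d)$ quoted above. We assume $\Delta>0$ from now on.

\subsection{The weights}

\begin{lemma}[Conservation]\label{lem:conserve}
In both modes $\xo_t$ exists, $S_t$ is compact and contains $\xo_t$, $e_{t,h}\ge1/2$, and
$\int u_t\,d\Pi=1$.
\end{lemma}

\begin{proof}
We use induction on $t$. Each hypothesis condemns a relatively open subset of $X_t$, so $b_t$ is
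lower semicontinuous by Fatou's lemma. It therefore attains its minimum, and the boosted shortlist
$\{b_t\le b_t(\xo_t)/\sqrt\eta\}$ is closed. Since $0\le f_{t,h}\le1$, we have $e'\ge7/8$. In
boosted mode $f_{t,h}<\sqrt\eta$ outside $S_t$, so $e''\ge1/2$. Finally, for every $x\in X_t$,
\[
  \int u_t(h)f_{t,h}(x)\,\Pi(dh)=\phi_t(x)\,b_t(x)=b_t(\xo_t).
\]
This does not depend on $x$, and $q_t$ is a probability measure. So both $e'-1$ and $e''-1$
integrate to zero against $u_t\,d\Pi$.
\end{proof}

\subsection{One round}

Call $h=(z,\eps)$ \emph{accurate} in round $t$ if $|\ip{z-\ws}{x}|\le\eps$ for all $x\in X_t$. Gaps
under $z$ and under $\ws$ then differ by at most $2\eps$. So the set $A$ of actions condemned by
$h$ satisfies
\begin{equation}\label{eq:sandwich}
  \{g_t>4\eps\}\subseteq A\subseteq\{g_t>0\}.
\end{equation}
We use boosted mode only when $\eta\le2^{-16}$. Put $L:=\ln(1/\eta)$, and let $\beta:=\kappa^2/32$
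in plain mode and $\beta:=L/8$ in boosted mode.

\begin{lemma}[Drift]\label{lem:drift}
If $h=(z,\eps)$ is accurate in round $t$, then
$\E_t\ln e_{t,h}\ge\beta\Pr_t[g_t(\tilde y_t)>4\eps]$.
\end{lemma}

\begin{proof}
Drop the indices. By \eqref{eq:sandwich} it suffices to prove
$\E\ln e\ge\beta\Pr[\tilde y\in A]$. Let $M:=\nu(f)+f(\xo)$, and note that
$f(\xo)=\one\{\xo\in A\}$. The function $f$ vanishes on optimal actions, so \eqref{eq:fallible}
gives
\begin{equation}\label{eq:fine}
  \E f(y)\le\eta\,\nu(f)\le\eta M.
\end{equation}

\emph{The first factor.} Let $Z:=q(f)-f(y)\in[-1,1]$. The first inequality of \eqref{eq:fine}
gives $\E Z\ge\kappa M/2$. Also $Z^2\le q(f)+f(y)$ and $q(f)\le M$, so $\E Z^2\le2M$. Since
$\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
\begin{equation}\label{eq:first}
  \E\ln e'\ge\frac{\kappa^2M}{16}-\frac{\kappa^2M}{32}=\frac{\kappa^2M}{32}.
\end{equation}
In plain mode $\tilde y=\xo$ and $M\ge\one\{\xo\in A\}$, which finishes the proof.

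\emph{The second factor.} Suppose $y\notin S$, so that $f(y)<\sqrt\eta$. If $\xo\in A$, then
$e''\ge(1+\eta^{-1/2})/2\ge\eta^{-1/4}$. If $\xo\notin A$, then
$\ln e''=\ln(1-f(y)/(2\sqrt\eta))\ge-f(y)/\sqrt\eta$. For $y\in S$ we have $e''=1$. So in all cases
\[
  \ln e''\ge\frac L4\,\one\{y\notin S,\ \xo\in A\}-\frac{f(y)}{\sqrt\eta}.
\]
Since $f\ge\sqrt\eta$ on $S\cap A$, we also have
$\one\{\tilde y\in A\}\le\one\{y\notin S,\ \xo\in A\}+f(y)/\sqrt\eta$. Combining these with
\eqref{eq:fine},
\[
  \E\ln e''\ge\frac L4\Pr[\tilde y\in A]-\Bigl(1+\frac L4\Bigr)\sqrt\eta\,M .
\]
For $\eta\le2^{-16}$ we have $(1+L/4)\sqrt\eta<0.015<\kappa^2/32$. So \eqref{eq:first} pays for the
last term, and $\ln e\ge(\ln e'+\ln e'')/2$ gives the claim.
\end{proof}

\subsection{All rounds and all scales}

Let $\eps_j:=2^{1-j}\Delta$ for $j\ge1$, with $\Delta=2$ for the ball. Given probability measures
$\mu_j$ on $\R^d$, our prior $\Pi$ picks $j$ with probability $2^{-j}$, draws $z\sim\mu_j$, and
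returns $(z,\eps_j)$.

\begin{lemma}[Total gap]\label{lem:total}
Suppose that always $g_t(\tilde y_t)\le8\Delta$. Let $\rho_j$ be probability measures on $\R^d$,
which may depend on $\ws$. Suppose that for every menu that can occur, $(z,\eps_j)$ is inaccurate
with probability at most $\delta\le1/2$ over $z\sim\rho_j$. Then
\[
  \E C_T\le\frac8\beta\sum_{j\ge1}\eps_j\bigl(\KL(\rho_j\|\mu_j)+j\ln2+\delta T\bigr).
\]
\end{lemma}

\begin{proof}
View $\rho_j$ as a measure on the hypotheses of tolerance $\eps_j$. Since $\int u_{T+1}d\Pi=1$,
Jensen's inequality gives, on every run,
\[
  \sum_{t\le T}\int\ln e_{t,h}\,\rho_j(dh)=\int\ln u_{T+1}\,d\rho_j
  \le\KL(\rho_j\|\Pi)=\KL(\rho_j\|\mu_j)+j\ln2 .
\]
Apply Lemma~\ref{lem:drift} to the accurate hypotheses and $\ln e\ge-1$ to the others. The $t$-th
term on the left then has conditional expectation at least
$\frac\beta2\Pr_t[g_t(\tilde y_t)>4\eps_j]-\delta$. Hence
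\[
  \E\,\#\{t\le T:g_t(\tilde y_t)>4\eps_j\}\le\frac2\beta\bigl(\KL(\rho_j\|\mu_j)+j\ln2+\delta T\bigr).
\]
To finish, use $g\le\sum_j4\eps_j\one\{g>4\eps_j\}$, valid for $0\le g\le8\Delta$.
\end{proof}

\subsection{Proof of the upper bounds}

We use $\sum_jj\eps_j=4\Delta$, and $\sum_j\eps_jF(\eps_j)\le2\int_0^\infty F$ for nonincreasing
$F\ge0$. Given a measure $\mu$ on $W$, take $\mu_j=\mu$ and let $\rho_j$ be $\mu$ conditioned on
$B(\ws,\eps_j)$. Then $\delta=0$, so whenever $g_t(\tilde y_t)\le8\Delta$, Lemma~\ref{lem:total}
gives
\begin{equation}\label{eq:CT}
  \E C_T=O\Bigl(\frac1\beta\Bigr)\Bigl(\Delta+\int_0^\infty\ln\frac1{\mu(B(\ws,\eps))}\,d\eps\Bigr).
\end{equation}

\emph{Theorem~\ref{thm:gamma}.} Use plain mode and a measure $\mu$ within a factor $2$ of optimal.
An action with gap above $4\Delta$ is condemned by all hypotheses, so it has $b_t=1$. An optimal
action has $b_t<1$, since no hypothesis of tolerance $\eps_1=\Delta$ condemns it. Thus
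$g_t(\xo_t)\le4\Delta$, and \eqref{eq:CT} gives $\E R_T=\E C_T=O(\gamma_1(W)/\kappa^2)$.

\emph{Theorem~\ref{thm:ball}(a).} All gaps are at most $2$. Use boosted mode if $\eta\le2^{-16}$,
where $D\le2L$, and plain mode otherwise, where $D\le12\kappa^2$. Either way $\beta\ge D/384$. Let
$\mu$ be uniform on $\Ball$. Shrinking $\Ball$ toward $\ws$ shows that
$\mu(B(\ws,\eps))\ge(\eps/2)^d$ for $\eps\le2$. So \eqref{eq:CT} gives $\E C_T=O(d/D)$, and
\eqref{eq:reduction} applies.

\emph{Theorem~\ref{thm:ball}(b).} Choose the mode in the same way. Put $\ell:=2\ln(4KT)$ and
$\sigma_j^2:=\eps_j^2/\ell$. Following the Gaussian comparison of \cite{KN04}, take
$\mu_j=N(0,(\sigma_j^2+1/d)I)$ and $\rho_j=N(\ws,\sigma_j^2I)$. A union bound over the menu allows
$\delta=2Ke^{-\ell/2}=1/(2T)$. Since $\|\ws\|\le1$, we have
$\KL(\rho_j\|\mu_j)\le\frac d2\ln(1+\ell/(d\eps_j^2))$. Now
$\int_0^\infty d\ln(1+\ell/(ds^2))\,\mathrm{d}s=\pi\sqrt{d\ell}$, so Lemma~\ref{lem:total} gives
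$\E C_T=O(\sqrt{d\ell}/D)$. Again \eqref{eq:reduction} applies. \qed

\subsection{The delay in believing a surprise}

For a nonempty set $H$ of objectives, let $V_T(H)$ be the minimax expected regret over simple
instances with $\ws\in H$ and at most $T$ rounds. It is nondecreasing in $H$ and in $T$. The next
lemma holds with or without prices. It is a form of the tradeoff between delay and false alarms in
change detection \cite{Lorden71}. We call the two actions of a menu \emph{yes} and \emph{no}.

\begin{lemma}[One stage]\label{lem:stage}
Let $m\ge2$, let $H_1,\dots,H_m$ be nonempty, and let $Y_1,\dots,Y_{m-1}$ be two-action menus.
Suppose that in $Y_l$, yes is better by at least $a>0$ under every objective in $H_l$, and no is
better by at least $a$ under every objective in $H_{l'}$ with $l'>l$. Put
$n:=1+\lfloor(\ln m)/(2D)\rfloor$. Then
\[
  V_{T+(m-1)n}\Bigl(\bigcup_iH_i\Bigr)\ge\frac{an}{16}+\min_iV_T(H_i).
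\]
\end{lemma}

\begin{proof}
Fix a learner. If $\ws\in H_i$, begin with a \emph{stage} that presents each of
$Y_1,\dots,Y_{\min\{i,m-1\}}$, in order, for a block of $n$ rounds. The law $P_i$ of the stage is the
same for all $\ws\in H_i$. Let $E_l$ be the event that the learner says yes at least $n/2$ times in
block $l$.

If $\sum_lP_m(E_l)\ge1/8$, the stage costs at least $an/16$ under $P_m$. Otherwise some $l$ has
$P_m(E_l)<1/(8(m-1))\le1/(4m)$. Up to the last recommendation of block $l$, the laws $P_l$ and $P_m$
differ only in the bias of $n-1$ observations. Their divergence there is $(n-1)D\le\frac12\ln m$.
Data processing gives
\[
  P_l(E_l)\ln(4m)\le\tfrac12\ln m+\ln2,
\]
so $P_l(E_l)\le1/2$, and the stage costs at least $an/4$ under $P_l$.

In both cases some $i$ has stage cost at least $an/16$. Treat the stage, drawn from $P_i$, as
internal randomness. What remains is a randomized learner for $H_i$. We can therefore choose
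$\ws\in H_i$ and at most $T$ further menus that cost it at least $V_T(H_i)$, up to an arbitrarily
small error.
\end{proof}

\subsection{Proof of the lower bounds}\label{sec:lower}

\emph{Theorem~\ref{thm:ball}(c).} For $d=1$, apply the lemma to the objectives $\pm1$ and the menu
$\{0,1\}$. Now let $d\ge2$, $1\le s\le d-1$ and $k:=\lfloor(d-1)/s\rfloor$. There are
$m:=\max\{2,\lfloor e^{s/16}\rfloor\}$ unit vectors $z_1,\dots,z_m\in\R^s$ with pairwise inner
products at most $1/2$: take an antipodal pair if $m=2$, and random sign vectors, with Hoeffding's
inequality, otherwise. Note that $s/32\le\ln m\le s$. Consider the objectives
\[
  \frac1{\sqrt{2k}}\bigl(z_{i_1},\dots,z_{i_k},\sqrt k\bigr),\qquad i_1,\dots,i_k\le m,
\]
padded with zeros. To ask whether $i_j=l$, let no be the action $0$. Let yes have $z_l/2$ in the
$j$-th group of coordinates, $-3/(8\sqrt k)$ in the coordinate that holds $\sqrt k$, and zeros
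elsewhere. Its utility is $(\ip{z_{i_j}}{z_l}-3/4)/(2\sqrt{2k})$, so the correct answer wins by at
least $a=1/(8\sqrt{2k})$.

Apply Lemma~\ref{lem:stage} $k$ times, fixing $i_1,i_2,\dots$ in turn. Within $k(m-1)n$ rounds this
forces regret
\[
  \frac{kan}{16}=\Omega\bigl(\sqrt k\,(1+s/D)\bigr).
\]
The choice $s=1$ gives $\Omega(\sqrt d)$, and $s=\min\{d-1,\lfloor\ln T\rfloor\}$ gives
$\Omega(\sqrt{ds}/D)$. In both cases $k(m-1)n\le2T^{1/16}d(1+1/D)\le T$. \qed

\medskip
\emph{Theorem~\ref{thm:gamma}.} We show that the minimax regret obeys a growth inequality, and then
run Talagrand's greedy partitioning \cite{Talagrand92}. Let $F(H):=\sup_TV_T(H)$ for priced menus,
which is finite for $H\subseteq W$ by the upper bound. Put
\[
  \Delta_j:=2^{-j}\Delta,\qquad F_j(w):=F\bigl(W\cap B(w,\Delta_j)\bigr).
\]
It suffices to prove $\gamma_1(W)=O(D\,F(W))$. Two points at distance $\Delta$ are separated by a
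priced menu with $a=\Delta/2$, so Lemma~\ref{lem:stage} already gives $\Delta=O(D\,F(W))$.

\emph{Growth.} Let $w\in W$, and let $z_1,\dots,z_m\in W\cap B(w,\Delta_j)$ be at mutual distance at
least $\Delta_j/4$. We claim that
\begin{equation}\label{eq:growth}
  F_{j-1}(w)\ge\frac{\Delta_j\ln m}{2^{12}D}+\min_lF_{j+7}(z_l).
\end{equation}
The sets $H_l:=W\cap B(z_l,\Delta_{j+7})$ lie in $B(w,\Delta_{j-1})$, which settles the case $m=1$.
For $m\ge2$, order the points by decreasing distance from $w$, and let
$x_l:=(z_l-w)/\|z_l-w\|$ for $l<m$. For $l'>l$,
\[
  \ip{z_l-z_{l'}}{x_l}
  =\frac{\|z_l-w\|^2-\|z_{l'}-w\|^2+\|z_l-z_{l'}\|^2}{2\|z_l-w\|}\ge\frac{\Delta_j}{32}.
\]
In $Y_l$, let no be the action $0$ at price $0$, and let yes be $x_l$ at price
$\ip{z_l}{x_l}-\Delta_j/64$. Lemma~\ref{lem:stage} applies with $a=\Delta_j/128$. Letting
$T\to\infty$ gives \eqref{eq:growth}.

\emph{Partitions.} We build nested finite partitions of $W$ whose level-$j$ cells have diameter at
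most $\Delta_j$. Level $0$ is $\{W\}$. To split a level-$j$ cell, repeat the following step for
$i=1,2,\dots$. Among the remaining points of the cell, choose $z_i$ with $F_{j+7}(z_i)$ within
$2^{-j}F(W)$ of the supremum. Remove the remaining points of $B(z_i,\Delta_j/4)$, and make them the
$i$-th child. This stops because $W$ is compact.

Suppose that $w$ falls in child number $i=i_j(w)$ of its level-$j$ cell. Then $w$ was available when
each of $z_1,\dots,z_i$ was chosen. Applying \eqref{eq:growth} to these points gives
\[
  \frac{\Delta_j\ln i_j(w)}{2^{12}D}\le F_{j-1}(w)-F_{j+7}(w)+2^{-j}F(W).
\]
The sum over $j\ge0$ telescopes, so $\sum_j\Delta_j\ln i_j(w)\le10\cdot2^{12}D\,F(W)$.

\emph{The measure.} In each level-$j$ cell choose a point $w$, and give it mass
$2^{-j-1}\prod_{l<j}(2i_l(w)^2)^{-1}$. The total is at most $1$ because $\sum_i1/(2i^2)<1$. Complete
it to a probability measure $\mu$. The ball $B(w,\Delta_j)$ contains the level-$j$ cell of $w$, so
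for every $w\in W$,
\begin{align*}
  \int_0^\infty\ln\frac1{\mu(B(w,\eps))}\,d\eps
  &\le\sum_{j\ge1}\Delta_j\Bigl((2j+1)\ln2+2\sum_{l<j}\ln i_l(w)\Bigr)\\
  &=5\Delta\ln2+2\sum_{l\ge0}\Delta_l\ln i_l(w)=O(D\,F(W)).
\end{align*}
This proves the theorem. \qed

\section{Further Properties}\label{sec:further}

In contextual search the learner puts the threshold at its own estimate, so every comparison is
informative. Here the adversary can put it far out in the tail, where the rare true surprises hide
among many lapses. We show that finding them is expensive. The benchmark is the following standard
bound.

\begin{proposition}[Gradient descent]\label{prop:ogd}
Suppose that the expert trembles and the mean $\bar x_t$ of $\nu_t$ is given. Then
$\E R_T\le2\sqrt T/\kappa$ is attainable with one linear optimization and $O(d)$ arithmetic
operations per round.
\end{proposition}

\begin{proof}
Let $\hat x_t$ maximize $\ip{p_t}{\cdot}$ over $X_t$, and put
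$v_t:=(y_t-\eta\bar x_t)/\kappa-\hat x_t$. Then $\|v_t\|\le2/\kappa$, and $\E_tv_t+\hat x_t$ is an
average of optimal actions. Hence $\E_t\ip{\ws-p_t}{v_t}\ge g_t(\hat x_t)$. Gradient ascent from
$0$ with step $\kappa/(2\sqrt T)$ ensures $\sum_t\ip{\ws-p_t}{v_t}\le2\sqrt T/\kappa$.
\end{proof}

\subsection{Finite regret needs exponential memory}

An \emph{$S$-bit learner} keeps one of $2^S$ states between rounds, where $S\ge1$. It may know $t$,
compute without limit, and read a random tape for free.

\begin{theorem}[Memory]\label{thm:memory}
If $T\le e^{(d-1)/16}$, every $S$-bit learner has
$\E R_T\ge\frac1{48}\bigl\lfloor\eta\sqrt{T/(33S)}\bigr\rfloor$ on some simple instance.
\end{theorem}

In particular, for constant $\eta$, regret $2^{o(d)}$ uniformly in $T$ requires $S=2^{\Omega(d)}$.

\begin{proof}
We follow Shamir's hide-and-seek argument \cite{Shamir14}. Let
$k:=\lfloor\eta\sqrt{T/(33S)}\rfloor$, which we may assume positive, and let
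$n:=\lceil32kS/\eta^2\rceil$. Then $nk\le T$. Take $z_1,\dots,z_n\in\R^{d-1}$ as in
Section~\ref{sec:lower}. In menu $i$, no is $0$ and yes is $(z_i,-3/4)/2$. Present the menus
$1,\dots,n$ in $k$ passes. Let $P_0$ be the law of the run under $\ws=(0,1)/\sqrt2$, and let $P_i$
be the law under $\ws=(z_i,1)/\sqrt2$. The optimal answer is no, except on menu $i$ under $P_i$.
Every mistake costs more than $1/12$.

Fix the random tape, and let $M_j$ be the state after pass $j$. Condition on $M_{j-1}$. Let $Q_0$
and $Q_1$ be the laws of $M_j$ given that the expert says no, respectively yes, on menu $i$ in pass
$j$. They are the same under $P_0$ and $P_i$. With $\alpha:=\eta/2$, the conditional law of $M_j$ is
$Q=(1-\alpha)Q_0+\alpha Q_1$ under $P_0$, and $Q'=\alpha Q_0+(1-\alpha)Q_1$ under $P_i$. Let
$I_{ij}$ be the mutual information, under $P_0$, between that answer and $M_j$, and let
$\mathcal H:=\|\sqrt{Q_0}-\sqrt{Q_1}\|_2^2$. Then
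\begin{align*}
  \KL(Q\|Q')&\le\sum\frac{(Q-Q')^2}{Q'}\le\frac1\alpha\sum\frac{(Q_0-Q_1)^2}{Q_0+Q_1}
  \le\frac{2\mathcal H}\alpha,\\
  I_{ij}&\ge\alpha\bigl(\KL(Q_0\|Q)+\KL(Q_1\|Q)\bigr)\ge\frac{\alpha\mathcal H}2,
\end{align*}
where the last step uses $\KL(Q_b\|Q)\ge\|\sqrt{Q_b}-\sqrt Q\|_2^2$. So
$\KL(Q\|Q')\le16I_{ij}/\eta^2$. The answers within a pass are independent, hence
$\sum_iI_{ij}\le S$.

The states $M_1,\dots,M_k$ form a Markov chain under every law. By the chain rule, the divergence
of their law under $P_0$ from their law under $P_i$, averaged over $i$, is at most
$16kS/(\eta^2n)\le1/2$. By Pinsker's inequality, the total variation distances $\tau_i$ average at
most $1/2$.

The recommendation on menu $i$ in pass $j$ depends only on $M_{j-1}$ and on the earlier answers of
that pass. Those answers are independent of $M_{j-1}$ and have the same law under $P_0$ and $P_i$.
So $P_0(\text{yes})+P_i(\text{no})\ge1-\tau_i$ for this recommendation. Sum over $j$, and average
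over $i$ and the tape. One of $P_0,\dots,P_n$ then has at least $k/4$ expected mistakes.
\end{proof}

\subsection{Polynomial time cannot beat the square root}

A polynomial-time learner may store the whole history, so here we need an assumption. Let
$G_r(N,p)$ be the random $r$-uniform hypergraph on $N$ vertices with edge probability $p$.

\smallskip\noindent\textit{Hypothesis $\mathrm{PC}(r,p)$.} For every $\delta\in(0,1/2)$, no
randomized polynomial-time test can, for infinitely many $N$, distinguish the following two
distributions with error at most $1/10$ on each: $G_r(N,p)$, and $G_r(N,p)$ with a clique planted
on $\lfloor N^{1/2-\delta}\rfloor$ uniformly random vertices.

\smallskip
For $r=2$ this is the planted clique conjecture; for larger $r$ see \cite{LZ20}. We take
$p:=\min\{1/2,\eta/(2-\eta)\}$, which is the usual density $1/2$ whenever $\eta\ge2/3$.

\begin{theorem}[Time]\label{thm:time}
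Fix a rational $\eta\in(0,1)$, an integer $r\ge2$ and $\delta\in(0,1/2)$, and assume
$\mathrm{PC}(r,p)$. For every learner running in time $\poly(d,T)$ and all large $N$, there is a
simple instance with $d=\Theta(N^{1/2-\delta}\ln N)$ and $T=\binom Nr$ on which
\[
  \E R_T=\Omega\bigl((d/\ln d)^{r-1/2}\bigr)\qquad\text{and}\qquad
  \E R_T=\Omega\bigl(T^{1/2-\delta}/\sqrt d\bigr),
\]
with constants depending on $r$ and $\delta$. If $\mathrm{PC}(r,p)$ holds for all $r$, no such
learner has regret $\poly(d)\,T^{1/2-\eps}$ for any $\eps>0$.
\end{theorem}

On these instances Theorem~\ref{thm:ball}(b) gives $O(\sqrt{d\ln d})$. The case $r=2$ already shows
that the minimax rates are out of reach in polynomial time, under the ordinary planted clique
conjecture.

\begin{proof}
Let $k:=\lfloor N^{1/2-\delta}\rfloor$ and $M:=\binom kr$. Let $n$ be the least perfect square that
is at least $64r^2k\ln N$, and put $d:=n+1$. We turn a learner into a test.

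\emph{The simulation.} Draw $z_1,\dots,z_N\in\{\pm1/\sqrt n\}^n$ independently and uniformly. For
each $r$-set $e$ of vertices, in a fixed order, present the menu in which no is $0$ and yes is
\[
  x_e:=\frac1{2r}\Bigl(\sum_{j\in e}z_j,\ \tfrac12-r\Bigr)\in\Ball .
\]
Put $\alpha:=\eta/2$. If $e$ is an edge, the expert says yes with probability $1-\alpha$. Otherwise
she says yes with probability $(\alpha-p(1-\alpha))/(1-p)$, which lies in $[0,1]$ by the choice of
$p$. The test answers ``planted'' if the learner, within its time bound, recommends yes on at least
$0.9M$ edges and on at most $0.1M$ non-edges.

\emph{No clique.} Each edge indicator is independent of everything up to and including the
recommendation on that set. So the sets on which the learner says yes are edges independently with
probability $p\le1/2$. Acceptance requires at most $0.1M$ non-edges among the first
$\lceil0.9M\rceil$ of them, which has probability $e^{-\Omega(M)}$.

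\emph{A clique on $U$.} Let $s:=\sum_{i\in U}z_i$. By Hoeffding's inequality, with probability at
least $1-2Ne^{-n/(32r^2k)}\ge1-2/N$,
\begin{equation}\label{eq:embed}
  \bigl|\ip s{z_j}-\one\{j\in U\}\bigr|\le\frac1{4r}\qquad\text{for all }j .
\end{equation}
Then $\|s\|^2\le2k$, so $\ws:=(s,1)/\sqrt{3k}$ lies in $\Ball$. Under $\ws$, yes is optimal exactly
when $e\subseteq U$, and every mistake costs at least $1/(8r\sqrt{3k})$. Given $U$ and the $z_j$,
the expert's answers are independent. She says yes with probability $1-\alpha$ if $e\subseteq U$,
and with probability $\alpha$ otherwise. So this is a simple instance.

Suppose that the learner makes at most $M/200$ expected mistakes on every instance satisfying
\eqref{eq:embed}. By Markov's inequality the test then accepts with probability at least $0.95-2/N$.
By hypothesis this can happen for only finitely many $N$. For all other $N$, some instance has
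regret $\Omega(M/\sqrt k)=\Omega(k^{r-1/2})$. Both displayed bounds follow, since
$k=\Theta(d/\ln d)$ and $k^r=\Theta(T^{1/2-\delta})$.

Finally, suppose that the regret is $O(d^CT^{1/2-\eps})$ with $\eps<1/2$, and take $\delta=\eps/2$.
Then $T^{\eps/2}=O(N^{C+1/2})$, which is false once $r>(2C+1)/\eps$.
\end{proof}

\subsection{Why the mistakes must be dominated}

\begin{remark}\label{rem:model}
It would not suffice to assume that the expert errs with probability at most $\eta$. Let
$K:=\lceil1/\eta\rceil\le d$, repeat the menu of the first $K$ standard basis vectors, and let $\ws$
be the negative of a uniformly random one of them. An expert who always draws uniformly from the
menu errs with probability $1/K\le\eta$. She reveals nothing, so every learner has $\E R_T=T/K$.
\end{remark}

\section{Conclusion and AI Disclosure}\label{sec:end}

A learner can surpass a fallible expert at a finite total cost, and we have found that cost up to
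constants: $\sqrt d+d/D$ on the ball, and $\gamma_1(W)$ on any domain when the noise rate is
constant. Unlike the noiseless rate of \cite{Gupta26}, it cannot be attained with polynomial memory
or, conditionally, in polynomial time.

Three questions remain open. Is the minimax regret on every domain, for every $\eta$, of the order of
the noiseless regret plus $\gamma_1(W)/D$? Can Theorem~\ref{thm:ball}(b) be freed of the menu size?
Are the same rates attainable by a proper learner, which commits to an objective before it sees the
menu?

This paper was written by an AI system. The proofs have not been refereed or machine-checked. Apart
from standard inequalities, the only external result they use is Theorem~\ref{thm:rvm}, and only
Theorem~\ref{thm:time} is conditional.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{Barmann17} A.~B\"armann, S.~Pokutta, O.~Schneider. Emulating the expert: inverse
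optimization through online learning. ICML 2017.
\bibitem{BPS09} S.~Ben-David, D.~P\'al, S.~Shalev-Shwartz. Agnostic online learning. COLT 2009.
\bibitem{Cai26} Y.~Cai et al. Efficient online inverse optimization with $O(d)$ regret.
arXiv:2609.13440.
\bibitem{Dew26} P.~Dewasurendra. Multiscale reward hedging from correct demonstrations.
arXiv:2608.06825v1 (since withdrawn; cited as described in \cite{Gupta26}).
\bibitem{DDKWZ23} I.~Diakonikolas, J.~Diakonikolas, D.~Kane, P.~Wang, N.~Zarifis.
Information-computation tradeoffs for learning margin halfspaces with random classification noise.
COLT 2023.
\bibitem{GGKMPS} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme,
J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS 2021.
\bibitem{Gupta26} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, D.~P.~Woodruff.
Optimal and efficient online inverse optimization. arXiv:2610.08735.
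\bibitem{Joshi25} N.~Joshi et al. Learning to answer from correct demonstrations. Preprint, 2025.
\bibitem{KN04} S.~Kakade, A.~Ng. Online bounds for Bayesian algorithms. NIPS 2004.
\bibitem{LPS21} A.~Liu, R.~Paes Leme, J.~Schneider. Optimal contextual pricing and extensions.
SODA 2021.
\bibitem{Lorden71} G.~Lorden. Procedures for reacting to a change in distribution. \emph{Ann.\
Math.\ Statist.} 42, 1971.
\bibitem{LZ20} Y.~Luo, A.~R.~Zhang. Open problem: average-case hardness of hypergraphic planted
clique detection. COLT 2020.
\bibitem{SakaueMMW} S.~Sakaue. Tight regret bound for online inverse linear optimization via
multiscale matrix weights. arXiv:2609.26978.
\bibitem{SakaueSL} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and
applications to contextual search and online inverse optimization. arXiv:2611.27572.
\bibitem{OnePass27} Sample--memory tradeoffs for one-pass learning with noisy labels.
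arXiv:2612.50783.
\bibitem{Shamir14} O.~Shamir. Fundamental limits of online and distributed algorithms for
statistical learning and estimation. NIPS 2014.
\bibitem{Talagrand92} M.~Talagrand. A simple proof of the majorizing measure theorem. \emph{Geom.\
Funct.\ Anal.} 2, 1992.
\bibitem{TalagrandBook} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}.
Springer, 2014.
\bibitem{WGS24} C.~Wu, A.~Grama, W.~Szpankowski. Information-theoretic limits of online
classification with noisy labels. NeurIPS 2024.
\bibitem{Zhou26} Z.~Zhou. Online inverse linear optimization with optimal regret rates and quadratic
overhead per round. arXiv:2612.23967.
\end{thebibliography}

\end{document}
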